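\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Large TT-ranks Break the Curse of Dimensionality\\ of TensorSketch on Typical Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TensorSketch can accelerate the proximal alternating least squares (ALS) algorithm for tensor train (TT) decomposition. For order $d$ and rank $r$, the known guarantee asks for about $3^dr^4$ rows. We ask how the sketch size really depends on the rank, and find that raising the rank can lower it exponentially. For uniformly random orthonormal cores of mode size $n$, worst-case data and fully random hashing, the necessary and sufficient size is $r^2e^{\tau/2}$ with $\tau=(1-1/n)(d-1)/r$, up to an error $O(1+\sqrt{\tau\log 2r}+\tau/\sqrt r)$ in the exponent. It is thus exponential in $d$ at bounded rank, polynomial once $r\gtrsim d/\log d$, and $\Theta(r^2)$ once $r\gtrsim d\log d$. For arbitrary cores, the order in the exponent can be replaced by a multiple of the sum of their squared spectral norms, and no train with small slices avoids a factor $e^{\Omega(d/r)}$. We also prove that a full sweep with shared hash maps is a local contraction at a Gaussian tensor train, with $\mathrm{poly}(d,n,r)\,e^{O(d/r)}$ rows, when $n\gtrsim r+\log d$.
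\end{abstract}

\section{Introduction}
The tensor train (TT) format \cite{O11} stores a tensor of order $d$ as a chain of $d$ small cores, and alternating least squares (ALS) \cite{HRS12a} fits these cores one at a time. Each fit is a very tall least squares problem, so it is natural to compress it. TensorSketch \cite{P13,PP25} suits this purpose, because it has one nonzero entry per column and acts on Kronecker products through the fast Fourier transform. After its use for Tucker decomposition \cite{MB18,MS21}, Chen, Jiang, Yu and Qi \cite{CJYQ23} combined it with a proximal term to obtain the algorithm TT-TS. They proved that, at fixed accuracy and confidence, $O(3^dr^4)$ rows suffice for a subproblem with TT-ranks $r$. For their synthetic example the bound exceeds $10^6$, whereas they ran the algorithm with 150 or 200 rows, and they asked for better estimates.

The factor $3^d$ comes from the variance bound of Avron, Nguyen and Woodruff \cite{ANW14}. Ahle et al.\ \cite{AKK20} showed that the variance is indeed exponentially large on a tensor of rank one. For the related Khatri--Rao sketches, the recent bound of Beretta and Musco \cite{BM26} is nearly linear in the subspace dimension but still exponential in $d$. Polynomial dependence on $d$ has been obtained by changing the sketch, either to a recursive one \cite{AKK20} or to one made of random tensor trains \cite{RR20,CDF26,BKO26,CEMT26}.

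The design matrices of TT-ALS, however, are built from the cores of the current iterate and need not contain anything close to rank one. This suggests keeping TensorSketch as it is and asking \emph{how the sketch size depends on the TT-ranks of the iterate}. Three earlier works hint that rank may help. Cazeaux, Dupuy and Figueroa Justiniano \cite{CDF26} observed numerically that Khatri--Rao sketches degrade more slowly on subspaces spanned by random trains of rank four than of rank one. They also proved an injectivity bound, for sketches with independent blocks, in terms of the entanglement of the subspace. Rakhshan and Rabusseau \cite{RR20} bounded the fourth moment of a linear functional of a normalized Gaussian train by $3(1+2/r)^{d-1}$. Lami, De Nardis and Turkeshi \cite{LDT24} computed the integer moments of an entry of a random unitary train and found a log-normal limit, with the parameter that we call $\tau$.

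These results give no accuracy guarantee for TT-TS. The error of a sketched subproblem involves the data as well as the design. The data may have rank one or depend on the cores, and separating the two by the Cauchy--Schwarz inequality leaves a factor of nearly $2^{d/2}$. In addition, the Fourier rows of TensorSketch are dependent. We overcome both difficulties by viewing each Fourier row as a martingale and stopping it when the \emph{design} part becomes large. The stopped rows remain uncorrelated, apart from conjugate pairs, and the data enter only through their norm. The resulting criterion resembles the theorem of Chatterjee and Diaconis \cite{CD18} that the sample size of importance sampling is the exponential of a relative entropy.

\subsection{Our Contributions}
Fix the accuracy, the confidence and the proximal parameter, and take fully random hash maps. The upper bounds are also proved under the limited independence of \cite{CJYQ23}, with additional polynomial factors.
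\begin{itemize}
\item For every design, the sketch size is bounded above and below in terms of the moments of one Fourier row (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item For arbitrary cores, $r^2\exp(2\mu+O(1+\sqrt{\mu\log 2r}))$ rows suffice, where $\mu$ is the sum of the squared spectral norms of the cores. If all slices are small, $e^{\Omega(d/r)}$ rows are necessary (Theorem \ref{thm:cores}).
\item For random orthonormal cores, the sketch size is $r^2e^{\tau/2}$ up to the error stated in the abstract (Theorem \ref{thm:haar}). When $r=d$, this replaces $3^dd^4$ by $d^{2+o(1)}$.
\item The first three results concern one subproblem. For a full sweep, in which the subproblems share their hash maps, we prove local contraction on exact data (Theorem \ref{thm:sweep}). It applies to Gaussian trains, the synthetic model of \cite{CJYQ23}, when $n\gtrsim r+\log d$.
\end{itemize}

\subsection{Notations}
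We write $[n]=\{1,\dots,n\}$. The conjugate transpose is $X^*$, the spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$, and $e_l$ is a coordinate vector. The $i$th slice of a core $\mathcal G$ is $\mathcal G(i)$, and the mode-$k$ matricization of a tensor $\mathcal A$ is $\mathcal A_{(k)}$. Throughout,
\[
\sigma>0,\qquad 0<\epsilon\le\min\{1,1/(4\sigma)\},\qquad 0<\delta<1/2
\]
are the proximal parameter, the accuracy and the failure probability. The positive constants $c,C$ may change between occurrences and depend at most on $\sigma,\epsilon,\delta$.

Section \ref{sec:back} recalls the algorithm and the sketch. Section \ref{sec:acc} proves the bounds for a general design, and Section \ref{sec:rank} evaluates them for tensor trains. Section \ref{sec:sweep} treats full sweeps, and Section \ref{sec:concl} concludes.

\section{Backgrounds}\label{sec:back}
\subsection{Proximal TT-ALS}
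A tensor train has entries $\mathcal G_1(i_1)\cdots\mathcal G_d(i_d)$, where $\mathcal G_j\in\R^{r_{j-1}\times n_j\times r_j}$, $r_0=r_d=1$ and $d\ge2$. Fix the index $k$ of the core to be updated, and put $q=d-1$ and $s=r_{k-1}r_k$. Define
\[
U_j(i)=\mathcal G_j(i),\ \ \rho_j=r_{j-1}\quad(j<k),\qquad
U_j(i)=\mathcal G_j(i)^\top,\ \ \rho_j=r_j\quad(j>k).
\]
Thus $U_j(i)$ has $\rho_j$ rows. Let $U_j$ be the matrix obtained by stacking $U_j(1),\dots,U_j(n_j)$ vertically. The QR steps of TT-TS ensure that $U_j^\top U_j=I$, which we always assume. The \emph{design} $H$ has $s$ orthonormal columns, and its row with index $(i_j)_{j\ne k}$ is
\begin{equation}\label{eq:H}
\big(U_d(i_d)\cdots U_{k+1}(i_{k+1})\big)\otimes\big(U_1(i_1)\cdots U_{k-1}(i_{k-1})\big).
\end{equation}
The \emph{data} are $B=\mathcal A_{(k)}^\top$, where $\mathcal A$ is the tensor to be fitted, and the unfolding $X_0$ of the current $k$th core. The exact update $X_*$ and the update $\tilde X$ with sketch $S$ minimize, respectively,
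\[
\Phi(X)=\|HX-B\|_F^2+\sigma\|X-X_0\|_F^2
\quad\text{and}\quad
\|S(HX-B)\|_F^2+\sigma\|X-X_0\|_F^2 .
\]
As in earlier work on regularized sketching \cite{ACW17,CJYQ23}, the error is controlled by an approximate matrix product.

\begin{lemma}\label{lem:error}
Let $M=H^\top S^\top SH$ and $R=B-HX_*$. Then
\[
\tilde X-X_*=(M+\sigma I)^{-1}H^\top(S^\top S-I)R,\qquad
\Phi(\tilde X)-\Phi(X_*)=(1+\sigma)\|\tilde X-X_*\|_F^2 .
\]
\end{lemma}
\begin{proof}
The two normal equations read $H^\top R=\sigma(X_*-X_0)$ and $(M+\sigma I)(\tilde X-X_*)=H^\top S^\top SR-\sigma(X_*-X_0)$. This gives the first identity. The second holds because $H^\top H=I$.
\end{proof}

\subsection{TensorSketch}
\begin{definition}\label{def:ts}
Let $m\ge3$. For each mode $j$, let $h_j:[n_j]\to\Z_m$ be 3-wise independent and let $v_j:[n_j]\to\{\pm1\}$ be 4-wise independent, with uniform values and with all maps independent of each other. The TensorSketch $S$ has $m$ rows. Its column $(i_j)_{j\ne k}$ has the single nonzero entry $\prod_{j\ne k}v_j(i_j)$, in row $\sum_{j\ne k}h_j(i_j)$. The hashing is \emph{fully random} if all values $h_j(i),v_j(i)$ are independent. We put $\Lambda=2$ in that case and $\Lambda=2q$ otherwise.
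\end{definition}

Let $\omega=e^{-2\pi\mathbf i/m}$. For a frequency $t\in\Z_m$, let $g_{j,t}$ be the row vector with entries $v_j(i)\omega^{th_j(i)}$, and let $g_t$ be the Kronecker product of the $g_{j,t}$, $j\ne k$. The vectors $g_t$ are the rows of the Fourier transform of $S$. Hence
\begin{equation}\label{eq:fourier}
S^\top S=\frac1m\sum_{t\in\Z_m}g_t^*g_t,\qquad \E\, g_t^*g_t=I .
\end{equation}
We call $t$ \emph{real} if $2t=0$. There are at most two real frequencies.

\begin{lemma}\label{lem:mom}
Fix $j$ and put $\pi_t(i,i')=\overline{g_{j,t}(i)}\,g_{j,t}(i')$. For $i\ne i'$ and $l\ne l'$, we have $\E\pi_t(i,i')=0$ and
\begin{equation}\label{eq:orth}
\E\,\pi_t(i,i')\overline{\pi_u(l,l')}
=\mathbf 1\{(l,l')=(i,i'),\,u=t\}+\mathbf 1\{(l,l')=(i',i),\,u=-t\}.
\end{equation}
Consequently, for nonreal $t$ and fixed complex vectors $y_i$, the variable $Q=\|\sum_ig_{j,t}(i)y_i\|^2$ satisfies
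\begin{equation}\label{eq:var}
\E Q=\sum_i\|y_i\|^2,\qquad \Var Q=\sum_{i\ne i'}|y_i^*y_{i'}|^2\le(\E Q)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The signs give $\E\pi_t(i,i')=0$, and they make the left side of \eqref{eq:orth} vanish unless $\{i,i'\}=\{l,l'\}$. In that case it equals $\E\,\omega^{(t\mp u)(h_j(i')-h_j(i))}$, and $h_j(i')-h_j(i)$ is uniform on $\Z_m$. Expanding $Q$ gives \eqref{eq:var}.
\end{proof}

\section{Accuracy of TensorSketch for a given design}\label{sec:acc}
In this section and the next, $S$ is independent of $(H,B,X_0)$. The design may be random, and the data may depend on it in any way. Probabilities and expectations are then taken over the design as well.

\begin{definition}
The update is \emph{accurate} if $\Phi(\tilde X)\le(1+\epsilon)\Phi(X_*)$. A size $m$ is \emph{sufficient} if, for every choice of data, the update is accurate with probability at least $1-\delta$. It is \emph{insufficient} if, for some data, this probability is at most $1/2$.
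\end{definition}

Put $w_t=\|g_tH\|^2/s$, so that $\E w_t=1$. For positive $\theta\ne1$, define
\[
D_\theta=\frac1{\theta-1}\log\max_{t\text{ nonreal}}\E w_t^\theta .
\]
By Jensen's inequality, $D_\theta\ge0$. The law of $w_t$ depends on $m$, but all our estimates of $D_\theta$ will be uniform in $m$. The following lemma takes the place of the matrix product bound of \cite{ANW14}.

\begin{lemma}[Approximate matrix product]\label{lem:amm}
Let $\theta>1$, $0<\eta\le1$, $0<\delta'<1$ and $m_1=32\Lambda s/(\eta^2\delta')$. If $m\ge m_1(2m_1/\delta')^{1/(\theta-1)}e^{D_\theta}$, then for every $B$, with any number of columns,
\[
\Pr\big[\|H^\top(S^\top S-I)B\|_F>\eta\|B\|_F\big]\le\delta' .
\]
\end{lemma}
\begin{proof}
Assume $\|B\|_F=1$, and put $L=m/m_1\ge1$. Condition on $H$ and $B$. We reveal the hash maps in stages $\nu=1,2,\dots$, to be specified below, and write $\E_\nu$ for the conditional expectation after stage $\nu$. Consider the martingales
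\[
Z_{t,\nu}=\E_\nu\big[(g_tH)^*(g_tB)\big],\qquad a_{t,\nu}=\E_\nu\|g_tH\|^2,\qquad b_{t,\nu}=\E_\nu\|g_tB\|^2 .
\]
They start at $H^\top B$, $s$ and $1$, and $\|Z_{t,\nu}\|_F^2\le a_{t,\nu}b_{t,\nu}$ by the Cauchy--Schwarz inequality. Let $T_t$ be the first stage at which $a_{t,\nu}>Ls$, or the last stage if there is none. We claim the following for nonreal $t$ and $u$.
\begin{itemize}
\item[(A)] If $u\ne\pm t$, the increments of $Z_t$ and $Z_u$ at any stage are orthogonal, conditionally on the past.
\item[(B)] $\E[a_{t,T_t}b_{t,T_t}]\le\Lambda Ls$.
\end{itemize}

\emph{Limited independence.} Each of the $q$ stages reveals one mode. Suppose that mode $j$ is next. Contract the revealed modes of $H$ with their Fourier rows at frequency $t$, and let $H^i$ be the block of the resulting matrix in which the $j$th index is $i$. Define $B^i$ likewise. The increment of $Z_t$ is $\sum_{i\ne i'}\pi_t(i,i')(H^i)^*B^{i'}$, so (A) follows from \eqref{eq:orth}. The stage changes $a_t$ from $\sum_i\|H^i\|_F^2$ to $\|\sum_ig_{j,t}(i)H^i\|_F^2$, and similarly for $b_t$. By \eqref{eq:var} and the Cauchy--Schwarz inequality,
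\[
\E_{\nu-1}[a_{t,\nu}b_{t,\nu}]\le2a_{t,\nu-1}b_{t,\nu-1}.
\]
The event $\{T_t\ge\nu\}$ is determined before stage $\nu$ and implies $a_{t,\nu-1}\le Ls$. Therefore
\[
\E[a_{t,T_t}b_{t,T_t}]\le\sum_{\nu=1}^q\E\big[\mathbf 1\{T_t\ge\nu\}\,a_{t,\nu}b_{t,\nu}\big]\le2qLs .
\]

\emph{Fully random hashing.} Each stage reveals one pair $(h_j(i),v_j(i))$, mode after mode. With the same blocks, put $\hat H=\sum_{i'<i}g_{j,t}(i')H^{i'}$ and define $\hat B$ likewise. The increment of $Z_t$ is
\[
g_{j,t}(i)\,\hat H^*B^i+\overline{g_{j,t}(i)}\,(H^i)^*\hat B .
\]
Since $\E\,\omega^{(t\pm u)h_j(i)}=0$ for $u\ne\pm t$, we obtain (A). The stage replaces the terms $\|\hat H\|_F^2+\|H^i\|_F^2$ of $a_t$ by $\|\hat H+g_{j,t}(i)H^i\|_F^2$, so $a_t$ at most doubles. Thus $a_{t,T_t}\le2Ls$, and (B) follows from $\E b_{t,T_t}=1$.

We now use the two claims. Let $W_t=Z_{t,T_t}-H^\top B$. Stopping multiplies each increment by an indicator that is determined by the past. Hence (A) shows that $W_t$ and $W_u$ are uncorrelated for $u\ne\pm t$, while (B) gives $\E\|W_t\|_F^2\le\Lambda Ls$. By Chebyshev's inequality,
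\[
\Pr\Big[\Big\|\frac1m\sum_{t\text{ nonreal}}W_t\Big\|_F>\frac\eta2\Big]\le\frac{8\Lambda Ls}{\eta^2m}=\frac{\delta'}4 .
\]
For a real frequency we use only $\E\|(g_tH)^*(g_tB)-H^\top B\|_F\le2\sqrt s$. The real frequencies therefore contribute more than $\eta/2$ to the error with probability at most $8\sqrt s/(\eta m)\le\delta'/4$.

Finally, apply Doob's maximal inequality to $a_t^\theta$ and remove the conditioning on $H$. The probability that $a_{t,\nu}>Ls$ for some stage and some nonreal $t$ is at most
\[
mL^{-\theta}e^{(\theta-1)D_\theta}=m_1\big(m_1e^{D_\theta}/m\big)^{\theta-1}\le\delta'/2 .
\]
Outside this event $Z_{t,T_t}=(g_tH)^*(g_tB)$ for all nonreal $t$, and \eqref{eq:fourier} completes the proof.
\end{proof}

From now on, let
\begin{equation}\label{eq:m0}
m_0=\frac{32\Lambda(1+1/\sigma)^2s}{\epsilon\delta},\qquad \ell=\log\frac{2m_0}{\delta}.
\end{equation}
For fully random hashing, $m_0\le Cs$ and $\ell\le C\log 2s$.

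\begin{theorem}[Upper bound]\label{thm:upper}
Let $\theta>1$. Every $m\ge m_0\exp\big(D_\theta+\ell/(\theta-1)\big)$ is sufficient.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:amm} to the residual $R$, with $\eta^2=\epsilon(1+1/\sigma)^{-2}$ and $\delta'=\delta$. By Lemma \ref{lem:error}, with probability at least $1-\delta$,
\[
\Phi(\tilde X)-\Phi(X_*)\le(1+\sigma)\sigma^{-2}\eta^2\|R\|_F^2\le\epsilon\,\Phi(X_*).\qedhere
\]
\end{proof}

The moments of order below one give a converse. When the sketch is too small, the sketched design is much smaller than its expectation suggests, and the proximal term keeps the core from moving.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\theta<1$ and $K=8(1+1/\sigma)$. Every $m$ with
\[
2K\le m\le\sigma^{-1}K^{-1/(1-\theta)}\,s\,e^{D_\theta}
\]
is insufficient.
\end{theorem}
\begin{proof}
Take $X_0=0$ and $B=He_l$, padded with zero columns, which play no role. Then $X_*=e_l/(1+\sigma)$, $\Phi(X_*)=\sigma/(1+\sigma)$ and $\tilde X=(M+\sigma I)^{-1}Me_l$. Put $x_l=e_l^\top\tilde X\ge0$. Since $\epsilon\le1/(4\sigma)$, Lemma \ref{lem:error} shows that an accurate update has $x_l\ge1/(2+2\sigma)$.

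Let $z_t=g_tH/\sqrt m$, so that $M=\sum_tz_t^*z_t$. As $M\succeq z_t^*z_t$,
\[
\sum_{l=1}^sx_l=\sum_tz_t(M+\sigma I)^{-1}z_t^*\le\sum_t\frac{\|z_t\|^2}{\|z_t\|^2+\sigma}\le\sum_t\min\Big\{1,\frac{sw_t}{\sigma m}\Big\}.
\]
Use $\min\{1,x\}\le x$ for real $t$ and $\min\{1,x\}\le x^\theta$ for the others. For some $l$ we obtain
\[
\E x_l\le\frac1\sigma\Big[\frac2m+\Big(\frac{\sigma m}{se^{D_\theta}}\Big)^{1-\theta}\Big]\le\frac2{\sigma K}=\frac1{4+4\sigma}.
\]
Markov's inequality gives the result.
\end{proof}

The data in this proof form a noiseless tensor train whose ranks are at most the prescribed ones.

\section{Dependence of the sketch size on the TT-ranks}\label{sec:rank}
Fix a nonreal frequency $t$ and put $\hat U_j=\sum_ig_{j,t}(i)U_j(i)$. By \eqref{eq:H},
\begin{equation}\label{eq:slice}
g_tH=(\hat U_d\cdots\hat U_{k+1})\otimes(\hat U_1\cdots\hat U_{k-1}).
\end{equation}
This is the slice-wise product that Chen et al.\ \cite[Section 3]{CJYQ23} use for fast computation. We read it as a product of independent random matrices.

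The variable $w_t$ is the average of the $s$ variables $\xi=|g_tHe_l|^2$. To compute one of them, apply the factors in each half of \eqref{eq:slice} to a coordinate vector, moving away from mode $k$ and normalizing after each step. This gives
\begin{equation}\label{eq:prod}
\xi=\prod_{j\ne k}Q_j,\qquad Q_j=\|\hat U_jx_j\|^2,
\end{equation}
where the complex unit vector $x_j$ depends only on the modes between $j$ and $k$. (If a partial product vanishes, use $e_1$.) Any bound on $\E\|\hat U_jx\|^{2\theta}$ that is uniform in the unit vector $x$ can therefore be multiplied over $j$. Note that $\E\|\hat U_jx\|^2=1$.

For lower bounds we use the following inequality, valid for nonconstant $Q\ge0$ with $\E Q=1$:
\begin{equation}\label{eq:half}
\E\sqrt Q=1-\tfrac12\E(\sqrt Q-1)^2\le1-\tfrac18(\E|Q-1|)^2\le1-\frac{(\Var Q)^3}{8\,\E(Q-1)^4}.
\end{equation}
The first inequality follows from Cauchy--Schwarz and $\E(\sqrt Q+1)^2\le4$, and the second from H\"older's inequality.

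\subsection{Arbitrary Cores}
Let $Y_j(x)=[U_j(1)x,\dots,U_j(n_j)x]$, and define
\[
\mu_j=\max\big\{\|Y_j(x)\|_2^2:\ x\text{ complex},\ \|x\|=1\big\},\qquad \mu=\sum_{j\ne k}\mu_j .
\]
Thus $\mu_j$ is the squared spectral norm of the $j$th core, regarded as a complex tensor of order three. The matrix $Y_j(x)$ has $\rho_j$ rows and unit Frobenius norm, so $1/\rho_j\le\mu_j\le1$. In particular, $\mu_j$ can be small only if the rank is large.

\begin{theorem}\label{thm:cores}
Let the cores be fixed.
\begin{itemize}
\item[(i)] Every $m\ge m_0e^{2\mu+\ell}$ is sufficient. For fully random hashing, so is every $m\ge m_0e^{2\mu+2\sqrt{\mu\ell}}$.
\item[(ii)] Suppose that the hashing is fully random and that $\|U_j(i)\|_2^2\le1/(2\rho_j)$ for all $j\ne k$ and all $i$. Then every $m$ with $C\le m\le c\exp\big(c\sum_{j\ne k}1/\rho_j\big)$ is insufficient.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $j$ and a unit vector $x$, and write $Y=Y_j(x)$ and $Q=\|\hat U_jx\|^2$. Given $h_j$, we have $Q=v_j^\top\Gamma v_j$, where $\Gamma=\operatorname{Re}(\Omega^*Y^*Y\Omega)$ and $\Omega=\operatorname{diag}(\omega^{th_j(i)})$. The matrix $\Gamma$ is positive semidefinite, with $\tr\Gamma=1$ and $\|\Gamma\|_2\le\mu_j$.

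(i) Let $\theta\ge2$ be an integer, and suppose that the signs are $2\theta$-wise independent. Let $z$ be a standard Gaussian vector and $Q'=z^\top\Gamma z$. Khintchine's inequality $\E(a^\top v_j)^{2\theta}\le(2\theta-1)!!\,\|a\|^{2\theta}$ gives
\[
\E Q^\theta=\frac{\E(z^\top\Gamma^{1/2}v_j)^{2\theta}}{(2\theta-1)!!}\le\E (Q')^\theta .
\]
Gaussian integration by parts gives
\[
\E (Q')^{l+1}=\E (Q')^l+2l\,\E\big[(Q')^{l-1}\|\Gamma z\|^2\big]\le(1+2l\mu_j)\E (Q')^l .
\]
Hence $\E Q^\theta\le e^{\theta(\theta-1)\mu_j}$. By \eqref{eq:prod} and convexity,
\begin{equation}\label{eq:Dmu}
D_\theta\le\theta\mu .
\end{equation}
Now use Theorem \ref{thm:upper} with $\theta=2$ or with $\theta=1+\lceil\sqrt{\ell/\mu}\,\rceil$.

(ii) The matrix $Y^*Y$ has trace one and rank at most $\rho_j$, so $\|Y^*Y\|_F^2\ge1/\rho_j$. Its diagonal entries are at most $1/(2\rho_j)$ and sum to one. By \eqref{eq:var}, $V:=\Var Q\ge1/(2\rho_j)$. Given $h_j$, the variable $Q-1$ is a multilinear quadratic form in the signs, and its squared coefficients sum to at most $2V$. Bonami's inequality $\E f^4\le81(\E f^2)^2$ for such forms \cite[Chapter 9]{OD14} yields $\E(Q-1)^4\le324V^2$. So $\E\sqrt Q\le1-c/\rho_j$ by \eqref{eq:half}. Since $\sqrt{w_t}\le s^{-1/2}\sum_l|g_tHe_l|$, it follows from \eqref{eq:prod} that $se^{D_{1/2}}\ge\exp(c\sum_j1/\rho_j)$. Apply Theorem \ref{thm:lower} with $\theta=1/2$.
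\end{proof}

Some hypothesis is needed in (ii). If the columns of $H$ are coordinate vectors, then $w_t=1$ and there is no exponential factor at any rank.

\subsection{Random Orthonormal Cores}
Let all mode sizes equal $n\ge2$, and let $r_j=\min\{r,n^j,n^{d-j}\}$. We consider a subproblem of the largest size, that is, one with $r_{k-1}=r_k=r$ and $s=r^2$. The matrices $U_j$ are independent and uniformly distributed among matrices with orthonormal columns. Put
\[
\tau=\Big(1-\frac1n\Big)\frac{d-1}{r}.
\]
The next lemma is a counterpart, for real cores and fractional moments, of the log-normal law in \cite{LDT24}.

\begin{lemma}\label{lem:haar}
With absolute constants $c$ and $C$, the following hold.
\begin{itemize}
\item[(a)] $D_\theta\le2\theta\tau$ for all $\theta>1$.
\item[(b)] $|D_\theta-\theta\tau/2|\le C(1+\tau/\sqrt r)$ for $\theta\in[1/2,2]\setminus\{1\}$.
\item[(c)] $D_{1/2}\ge c\tau-\log9$.
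\end{itemize}
\end{lemma}
\begin{proof}
(a) The two halves of \eqref{eq:slice} are independent and are treated alike. Let $y_0=1$ and $y_j=y_{j-1}\hat U_j=(g_{j,t}\otimes y_{j-1})U_j$ for $j<k$. Put $a=r_j/2$ and $b=nr_{j-1}/2$. For a real unit row vector $u$, the variable $\beta=\|uU_j\|^2$ has the law $\mathrm{Beta}(a,b-a)$, or equals one if $a=b$. Splitting $g_{j,t}\otimes y_{j-1}$ into real and imaginary parts and using convexity, we get
\[
\E\big(\|y_j\|^2/r_j\big)^\theta\le\E\big(\|y_{j-1}\|^2/r_{j-1}\big)^\theta\cdot\E(b\beta/a)^\theta .
\]
The last factor is one if $a=b$. Otherwise $r_j=r$. The product of $\beta$ and an independent $\mathrm{Gamma}(b)$ variable is a $\mathrm{Gamma}(a)$ variable, so Jensen's inequality gives
\[
\E(b\beta/a)^\theta\le\frac{\Gamma(a+\theta)}{\Gamma(a)a^\theta}\le e^{\theta(\theta-1)/(2a)} .
\]
To see the second inequality, note that the logarithm of the middle term vanishes at $\theta=1$ and has derivative $\psi(a+\theta)-\log a$, where $\psi$ is the digamma function. This derivative is at most $(\theta-1/2)/a$, because $\psi(a+1)\le\log a+1/(2a)$ and $\psi'\le1/a$ on $[a+1,\infty)$. Thus $D_\theta\le\theta q/r\le2\theta\tau$.

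(b) We first pass from $w_t$ to one column. The law of $H$ is invariant under $H\mapsto H(O'\otimes O)$ for orthogonal $O,O'\in\R^{r\times r}$. Take them independent and uniform. Then $\xi$ has the law of $w_t\zeta$, where, given $g_tH$, the variable $\zeta\ge0$ has mean one and second moment at most $3\cdot3$. By log-convexity of moments, its $\theta$th conditional moment lies between $1$ and $9^{\theta-1}$ for $0<\theta\le2$. Therefore
\begin{equation}\label{eq:column}
\big|\log\E w_t^\theta-\log\E\xi^\theta\big|\le|\theta-1|\log9 .
\end{equation}

Next we study one factor $Q=\|\hat U_jx\|^2$ for a fixed complex unit vector $x$. Write $\rho=\rho_j$, $N=n\rho$ and $y=U_jx\in\mathbb C^N$. The law of $y$ is orthogonally invariant, so there are numbers $\alpha,\alpha'$ with
\[
\E\,y_a\bar y_b\bar y_cy_e=\alpha(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be})+\alpha'\delta_{ae}\delta_{bc}.
\]
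We have $\|y\|=1$ and $|y^\top y|^2=|x^\top x|^2=:\chi\in[0,1]$. Contracting indices gives $\alpha(N^2+N)+\alpha'N=1$ and $2\alpha N+\alpha'N^2=\chi$, whence $\alpha=(N-\chi)/(N(N-1)(N+2))$. For $i\ne i'$, the same formula gives $\E|(U_j(i)x)^*U_j(i')x|^2=\rho\alpha$. Since $\E[Q\mid U_j]=1$, it follows from \eqref{eq:var} that
\begin{equation}\label{eq:haarvar}
\Var Q=\frac{(n-1)(N-\chi)}{(N-1)(N+2)}\in\Big[\frac{n-1}{N+2},\frac{n-1}{N}\Big].
\end{equation}
In particular, $\Var Q=(1-1/n)/\rho+O(\rho^{-2})$ and $\Var Q\ge1/(4\rho)$.

We also need
\begin{equation}\label{eq:haarfour}
\E(Q-1)^4\le C\rho^{-2}.
\end{equation}
If $N=2$, this holds because $Q\le2$. If $N\ge3$, some reflection fixes the vector $y_0=(x,0)\in\mathbb C^N$, so $y$ has the law of $Oy_0$ with $O$ uniform in $SO(N)$. Given $g_{j,t}$, the function $\sqrt Q=\|(g_{j,t}\otimes I_\rho)Oy_0\|$ is $\sqrt n$-Lipschitz in $O$ for the Frobenius norm, and $\E Q=1$. A 1-Lipschitz function on $SO(N)$ deviates from its mean by more than $u$ with probability at most $2e^{-cNu^2}$ \cite[Theorem 5.2.7]{V18}. Hence $\E(\sqrt Q-1)^8\le C\rho^{-4}$, which implies \eqref{eq:haarfour}.

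For $u\ge0$ and $\theta\in[1/2,2]$, Taylor's formula with integral remainder gives
\[
\Big|u^\theta-1-\theta(u-1)-\tfrac12\theta(\theta-1)(u-1)^2\Big|\le C|\theta-1|\,|u-1|^3 .
\]
Moreover, $\E Q^\theta\ge2^{-1/2}$, by log-convexity and $\E Q^2\le2$. Together with \eqref{eq:haarvar} and \eqref{eq:haarfour}, these facts show that, uniformly in $x$ and $\theta$,
\[
\frac{\log\E Q^\theta}{\theta-1}=\frac{\theta(1-1/n)}{2\rho}+O(\rho^{-3/2}).
\]
Sum over the $q$ factors of \eqref{eq:prod}. The values $\rho_j$ different from $r$ are powers of $n$ below $r$, each occurring at most twice. Replacing them by $r$ changes the sum by $O(1)$. So the sum is $\theta\tau/2+O(1+qr^{-3/2})$, and \eqref{eq:column} proves (b).

(c) By \eqref{eq:half}, \eqref{eq:haarvar} and \eqref{eq:haarfour}, $\E\sqrt Q\le1-c/\rho_j\le1-c/r$. Now use \eqref{eq:prod} and \eqref{eq:column}.
\end{proof}

\begin{theorem}\label{thm:haar}
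For random orthonormal cores, the following hold.
\begin{itemize}
\item[(i)] Every $m\ge m_0\exp\big(\tau/2+C\sqrt{\tau\ell}+C\tau/\sqrt r\big)$ is sufficient. For fully random hashing, it is thus enough that
\[
m\ge Cr^2\exp\Big(\frac\tau2+C\sqrt{\tau\log2r}+\frac{C\tau}{\sqrt r}\Big).
\]
\item[(ii)] Every $m$ with
\[
C\le m\le cr^2\exp\Big(\max\Big\{c\tau,\ \frac\tau2-C\sqrt\tau-\frac{C\tau}{\sqrt r}\Big\}\Big)
\]
is insufficient.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Use Theorem \ref{thm:upper} with $\theta=1+\sqrt{\ell/\tau}$. If $\tau<\ell$, Lemma \ref{lem:haar}(a) gives $D_\theta+\ell/(\theta-1)\le5\sqrt{\tau\ell}$. If $\tau\ge\ell$, then $\theta\le2$, and part (b) bounds the same quantity by $\tau/2+\frac32\sqrt{\tau\ell}+C(1+\tau/\sqrt r)$. In this case $\sqrt{\tau\ell}\ge1$.

(ii) Theorem \ref{thm:lower} with $\theta=1/2$ and Lemma \ref{lem:haar}(c) give the first term of the maximum. After decreasing $c$, this also covers the second term when $\tau<4$. For $\tau\ge4$, take $\theta=1-\tau^{-1/2}$. Then $K^{-1/(1-\theta)}=e^{-\sqrt\tau\log K}$, and Lemma \ref{lem:haar}(b) gives the second term.
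\end{proof}

\begin{corollary}\label{cor:regimes}
For random orthonormal cores and fully random hashing, let $m_*$ be the least integer such that every $m\ge m_*$ is sufficient. Then $\log m_*=\Theta(\log2r+d/r)$. Moreover:
\begin{itemize}
\item[(i)] $m_*=\Theta(r^2)$ if $r\ge d\log d$;
\item[(ii)] $m_*=r^{2+o(1)}$ if $r\to\infty$ and $d=o(r\log r)$;
\item[(iii)] $\log m_*=(1+o(1))\,(1-1/n)\,d/(2r)$ if $r\to\infty$ and $d/(r\log r)\to\infty$.
\end{itemize}
\end{corollary}

Among ranks that are polynomial in $d$, the sketch size is therefore polynomial in $d$ exactly when $r=\Omega(d/\log d)$.

\subsection{Gaussian Cores}
The synthetic tensors of \cite{CJYQ23} have independent Gaussian cores. Their orthonormalized cores are dependent, but Theorem \ref{thm:cores} still applies.

\begin{theorem}\label{thm:gauss}
Let $\mathcal A$ be a tensor train with mode sizes $n$, ranks $r_1=\dots=r_{d-1}=r$ and cores $\mathcal A_j$ with independent standard normal entries. There are absolute constants such that, if $n\ge Cr$, the following holds with probability at least $1-Cde^{-cn}$. The TT-ranks of $\mathcal A$ are exactly $r$, and for every $k$ its orthonormalized cores satisfy
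\[
\mu_j\le C/\rho_j,\qquad \|U_j(i)\|_2^2\le1/(2\rho_j)\qquad(j\ne k,\ i\in[n]).
\]
Thus Theorem \ref{thm:cores}(i) applies with $\mu\le C(1+d/r)$, and Theorem \ref{thm:cores}(ii) applies with $\sum_{j\ne k}1/\rho_j\ge(d-1)/r$.
\end{theorem}
\begin{proof}
By symmetry it is enough to orthonormalize from the left. Let $\Sigma_0=1$ and $\Sigma_j=\sum_i\mathcal A_j(i)^\top\Sigma_{j-1}\mathcal A_j(i)$ for $j<d$. These are the Gram matrices of the left partial products.

Condition on $\Sigma_{j-1}$. For a real unit vector $x$, the variable $x^\top\Sigma_jx/(n\tr\Sigma_{j-1})$ is a convex combination of independent $\chi_1^2$ variables with weights at most $1/n$. By Bernstein's inequality, it is within $1/4$ of one except with probability $2e^{-cn}$. A union bound over a $1/4$-net of at most $9^r$ points gives
\[
\tfrac12(n\tr\Sigma_{j-1})I\preceq\Sigma_j\preceq\tfrac32(n\tr\Sigma_{j-1})I
\]
for all $j<d$, except with probability $Cde^{-cn}$. Each $\Sigma_j$ then has condition number at most $3$, and so
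\begin{equation}\label{eq:gram}
\|\Sigma_{j-1}\|_2\,\|\Sigma_j^{-1}\|_2\le6/(n\rho_j).
\end{equation}
Invertibility of the left and right Gram matrices shows that the ranks equal $r$. The orthonormalized slices are $U_j(i)=\Sigma_{j-1}^{1/2}\mathcal A_j(i)\Sigma_j^{-1/2}$, up to orthogonal factors that affect neither norm.

The trilinear form of $\mathcal A_j$ at three fixed real unit vectors is standard normal. Nets on the three spheres show that its supremum is at most $C\sqrt n$ except with probability $e^{-n}$. Passing to complex vectors changes only the constant. Also, $\Pr[\|\mathcal A_j(i)\|_2>2\sqrt r+u]\le e^{-u^2/2}$. So all slices satisfy $\|\mathcal A_j(i)\|_2^2\le n/12$ except with probability $Cde^{-cn}$. Both claims now follow from \eqref{eq:gram}.
\end{proof}

\section{Contraction of a full sweep}\label{sec:sweep}
A sweep of TT-TS draws the maps $(h_j,v_j)$, $j\in[d]$, once and then updates the cores $k=1,\dots,d$ in turn. From the second update on, the design depends on the sketch, so Theorem \ref{thm:upper} does not apply directly. Near an exact solution, this dependence is of second order.

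Let $\mathcal A$ have TT-ranks exactly $r_1,\dots,r_{d-1}\le r$ and mode sizes at most $n$. The tensors with these ranks form a smooth manifold $\mathcal M$ of dimension $p\le dnr^2$ \cite{HRS12b}. Let $\mu_*$ be the largest value of $\mu$, over $k\in[d]$, for the orthonormalized cores of $\mathcal A$.

\begin{theorem}\label{thm:sweep}
Put $\gamma=\epsilon\min\{1,\sigma\}/(4d)$ and $m_2=32\Lambda r^2pd/(\gamma^2\delta)$. If $m\ge2dm_2^2e^{2\mu_*}/\delta$, there is a neighborhood of $\mathcal A$ in $\mathcal M$ with the following property. With probability at least $1-\delta$, the sweep $F$ of TT-TS for the data $\mathcal A$ satisfies
\[
\|F(\mathcal X)-\mathcal A\|_F\le\Big(\frac\sigma{1+\sigma}+\epsilon\Big)\|\mathcal X-\mathcal A\|_F
\]
for all $\mathcal X$ in this neighborhood.
\end{theorem}
\begin{proof}
Let $\lambda=\sigma/(1+\sigma)$. Let $H_k$ be the $k$th design of $\mathcal A$, let $\mathcal T_k$ be the space of tensors $\mathcal E$ such that the columns of $\mathcal E_{(k)}^\top$ lie in the range of $H_k$, and let $P_k$ be the orthogonal projector onto $\mathcal T_k$. The tangent space at $\mathcal A$ is $\mathcal T=\mathcal T_1+\dots+\mathcal T_d$ \cite{HRS12b}. For $k<d$, let $\mathcal L_k\subset\mathcal T_k$ consist of the tensors whose unfolding after mode $k$ has columns orthogonal to those of the same unfolding of $\mathcal A$. Put $\mathcal L_d=\mathcal T_d$. Then $\mathcal L_k\perp\mathcal T_l$ for $l>k$, and $\mathcal T_k\subset\mathcal L_k+\mathcal T_{k+1}$. So $\mathcal T$ is the orthogonal sum of the $\mathcal L_k$.

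\emph{The sweep without sketching.} Put $J_k=I-(1-\lambda)P_k$, and let $\mathcal E_k=J_k\mathcal E_{k-1}$ with $\mathcal E_0\in\mathcal T$. Step $k$ multiplies the component in $\mathcal L_k$ by $\lambda$, and later steps leave it unchanged. Hence
\[
\|\mathcal E_d\|_F^2\le\lambda^2\sum_k\|P_k\mathcal E_{k-1}\|_F^2=\frac{\lambda^2}{1-\lambda^2}\big(\|\mathcal E_0\|_F^2-\|\mathcal E_d\|_F^2\big).
\]
Thus $J_d\cdots J_1$ has norm at most $\lambda$ on $\mathcal T$.

\emph{Linearization.} The $k$th sketched update is $F_k(\mathcal X)=\mathcal X-\mathcal Q_k(\mathcal X)(\mathcal X-\mathcal A)$. Here $\mathcal Q_k(\mathcal X)$ acts on transposed mode-$k$ matricizations as $H(M+\sigma I)^{-1}H^\top S^\top S$, where $H$ is the $k$th design of $\mathcal X$ and $S$ is the sketch omitting mode $k$. This operator depends only on the range of $H$, which is a smooth function of $\mathcal X\in\mathcal M$. An update cannot raise the ranks, and they cannot drop near $\mathcal A$. So $F_k$ maps a neighborhood of $\mathcal A$ into $\mathcal M$, fixes $\mathcal A$, and has derivative $I-\mathcal Q_k(\mathcal A)$ on $\mathcal T$.

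\emph{The effect of sketching.} Form $B$ by placing side by side the matrices $\mathcal E_{(k)}^\top$ for an orthonormal basis of $\mathcal T$, so that $\|B\|_F^2=p$. Neither $H_k$ nor $B$ depends on the sketch. Apply Lemma \ref{lem:amm} with $\theta=2$, $\eta=\gamma/\sqrt p$ and $\delta'=\delta/d$, using $D_2\le2\mu_*$ from \eqref{eq:Dmu}. With probability at least $1-\delta$,
\[
\|H_k^\top(S^\top S-I)\mathcal E_{(k)}^\top\|_F\le\gamma\|\mathcal E\|_F\qquad\text{for all }k\in[d]\text{ and }\mathcal E\in\mathcal T .
\]
Now use Lemma \ref{lem:error} with the data $\mathcal E_{(k)}^\top$ and $X_0=0$. Its residual corresponds to $J_k\mathcal E\in\mathcal T$, and $\|J_k\|_2\le1$. It follows that $I-\mathcal Q_k(\mathcal A)$ is within $\gamma/\sigma\le\epsilon/(4d)$ of $J_k$ on $\mathcal T$. The derivative of $F=F_d\circ\dots\circ F_1$ therefore has norm at most
\[
\lambda+\big(1+\epsilon/(4d)\big)^d-1\le\lambda+\epsilon/2 .
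\]
This proves the inequality near $\mathcal A$. There are finitely many choices of hash maps, so one neighborhood serves for all the good ones.
\end{proof}

\begin{corollary}
Suppose that $\epsilon<1/(1+\sigma)$. On the event of Theorem \ref{thm:gauss}, a sweep with $\mathrm{poly}(d,n,r)\,e^{Cd/r}$ rows is a local contraction at $\mathcal A$ with probability at least $1-\delta$. For $r\ge d/\log d$, polynomially many rows are enough.
\end{corollary}

If the hash maps are kept, the iteration then converges linearly from the neighborhood. If they are redrawn, $T$ consecutive sweeps all contract with probability at least $1-T\delta$.

\section{Conclusion}\label{sec:concl}
For typical tensor trains, the exponential cost of TensorSketch in proximal ALS is governed by the ratio $d/r$ rather than by $d$, whatever the data. The leading constant in the exponent is $(1-1/n)/2$ for random orthonormal cores of large rank. For a given train, the spectral norms of the cores provide a sufficient condition for the same effect.

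Large ranks alone do not guarantee small spectral norms, and the worst case over all designs remains exponential in $d$. We have not optimized the constants or quantified the neighborhood in Theorem \ref{thm:sweep}. It also remains open whether the term $\sqrt{\tau\log2r}$ in Theorem \ref{thm:haar} can be reduced to $\sqrt\tau$, which would give $m_*=\Theta(r^2)$ for all $r\ge d$.

\end{document}
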